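# Jain's Factor 2 Theorem for Steiner Networks without a Laminar Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jain's theorem: if an integer-valued weakly supermodular requirement function is positive somewhere, then every basic feasible solution of its cut relaxation has an edge of value at least one half. Given a separation oracle, this yields his factor 2 approximation algorithm, which covers the generalized Steiner network problem. The earlier proofs known to us construct a laminar basis of tight cuts and then count along its forest. We replace both stages by one induction on vertex sets, which splits a set into a maximal tight subset and the rest.

## 1. Introduction

Let $G=(V,E)$ be an undirected multigraph with costs $c:E\to\mathbb Q_+$, and let $f:2^V\to\mathbb Z$ be a requirement function. Write $\delta(S)$ for the set of edges with exactly one end in $S$. The problem is to find a cheapest $F\subseteq E$ with $|F\cap\delta(S)|\ge f(S)$ for all $S\subseteq V$. With the notation $x(J)=\sum_{e\in J}x_e$, its linear relaxation is

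$$
\begin{aligned}
\min\ & \sum_{e\in E}c_ex_e\\
\text{subject to}\quad & x(\delta(S))\ge f(S) && \text{for all } S\subseteq V,\\
& 0\le x_e\le 1 && \text{for all } e\in E.
\end{aligned}
\tag{1}
$$

Throughout, $f$ is *weakly supermodular*. This means that $f(V)=0$ and that, for all $A,B\subseteq V$, the inequality $f(A)+f(B)\le f(C)+f(D)$ holds for at least one of the two pairs

$$
(C,D)=(A\cap B,\ A\cup B),\qquad (C,D)=(A-B,\ B-A). \tag{2}
$$

The main example is the *generalized Steiner network problem*, which asks for $r_{ij}$ edge-disjoint paths between each pair of vertices $i,j$. Here $f(S)$ is the largest $r_{ij}$ over the pairs separated by $S$, or $0$ if there is no such pair.

Primal-dual algorithms for this problem [9, 3] achieved factors that grow with the largest requirement. Jain [5] obtained the factor 2 by iterative rounding. His analysis rests on the theorem that, unless $f\le0$, every basic feasible solution of LP (1) has a coordinate of value at least $\frac12$.

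Jain proves this in two stages. First he shows that a laminar family of tight sets spans all the tight constraints. Then he distributes the endpoints of the edges over the forest of that family. Later work simplified the second stage. Nagarajan, Ravi and Singh [8], following Bansal, Khandekar and Nagarajan [1], gave a short argument with fractional tokens; see also [7]. Chekuri and Rukkanchanunt [2] gave an inductive count. They show that, if all edge values lie strictly between $0$ and $\frac12$, a member $S$ of the laminar basis contains at most $f(S)+|E[S]|$ members, where $E[S]$ is the set of edges with both ends in $S$. All these proofs need the first stage.

Our proof omits that stage. We bound the *rank of all tight cuts inside an arbitrary vertex set* $U$ by $x(\delta(U))+|E[U]|$. The new step is to take a maximal tight proper subset $M$ of $U$ and to uncross every other tight subset of $U$ with $M$, once. This shows that the rank for $U$ exceeds the sum of the ranks for $M$ and $U-M$ by at most one, and induction does the rest.

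The other ingredients are borrowed. The uncrossing of two tight sets (Lemma 4.1) and the rounding algorithm are those of [5]. The quantity in our bound is the one in [2], extended to sets that need not be tight, and the term $1-2x_e$ that drives the induction is a token of [8]. Kumar, Nan and Swamy [6] also use weak supermodularity to split along one extremal cut. Their purpose is different: they reduce a more general problem to Jain's theorem.

Section 4 contains the whole proof of the structural theorem and uses only Lemma 2.1. The only result we use without proof, apart from the max-flow min-cut theorem, is the ellipsoid method, which is needed for the running time.

## 2. Preliminaries

The facts in this section are standard [3, 5]. Let $\chi(S)\in\{0,1\}^E$ be the incidence vector of $\delta(S)$. An edge *crosses* $S$ if it belongs to $\delta(S)$. Two sets $A,B$ divide $V$ into four *regions*: $A\cap B$, $A-B$, $B-A$ and $V-(A\cup B)$.

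**Lemma 2.1.** *For both pairs $(C,D)$ in (2), $\chi(A)+\chi(B)\ge\chi(C)+\chi(D)$ coordinatewise.*

**Proof.** An edge that crosses $C$ or $D$ has its ends in different regions, so it crosses $A$ or $B$. An edge that crosses both $C$ and $D$ joins $A\cap B$ to $V-(A\cup B)$ for the first pair, and $A-B$ to $B-A$ for the second. In either case it crosses both $A$ and $B$. ∎

The remaining two lemmas concern only the algorithm and its application.

**Lemma 2.2.** *If $f$ is weakly supermodular and $y\in\mathbb Z_+^E$, then $S\mapsto f(S)-y(\delta(S))$ is weakly supermodular.*

**Proof.** Take the inner product of the inequality in Lemma 2.1 with $y$, and subtract it from the inequality for $f$. ∎

**Lemma 2.3.** *The requirement function of the generalized Steiner network problem is weakly supermodular.*

**Proof.** This function satisfies $f(V)=0$, $f(S)=f(V-S)$ and $f(X\cup Y)\le\max\{f(X),f(Y)\}$. Let $Q$ be a region on which $f$ is smallest. Let $Q_A$ be the other region on the same side of $A$ as $Q$, and define $Q_B$ likewise. Then $f(A)=f(Q\cup Q_A)\le f(Q_A)$, and similarly $f(B)\le f(Q_B)$. Up to order and complementation, $(Q_A,Q_B)$ is one of the pairs in (2). ∎

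## 3. The factor 2 algorithm

A *basic solution* is a vertex of the feasible region. The algorithm depends on the following theorem, which we prove in the next section.

**Theorem 3.1** (Jain [5]). *Let $f:2^V\to\mathbb Z$ be weakly supermodular and positive on some set. Then every basic solution $x$ of LP (1) has an edge $e$ with $x_e\ge\frac12$.*

For $F\subseteq E$, let $\mathrm{LP}(F)$ be LP (1) for the graph $(V,E-F)$ and the residual requirement $f(S)-|F\cap\delta(S)|$. By Lemma 2.2, this requirement is weakly supermodular. Let $z(F)$ be the optimal value of $\mathrm{LP}(F)$.

**Algorithm** *Iterative Rounding* [5]. Start with $F=\emptyset$. While $F$ violates some requirement:

1. Compute an optimal basic solution $x$ of $\mathrm{LP}(F)$.
2. Add to $F$ the set $H=\{e\in E-F: x_e\ge\frac12\}$.

Step 1 uses the following result [4, Chapter 6]. Suppose that a nonempty rational polytope in $\mathbb R^m$ is given by a separation oracle and can be described by inequalities of encoding length at most $L$ each. Then a vertex minimizing a rational linear objective can be found in oracle time polynomial in $m$, $L$ and the encoding length of the objective.

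**Theorem 3.2** (Jain [5]). *Let $f:2^V\to\mathbb Z$ be weakly supermodular, and suppose that LP (1) is feasible and given by a separation oracle. Then Iterative Rounding returns, in oracle-polynomial time, an edge set that meets all requirements and costs at most twice the optimum of LP (1).*

**Proof.** The all-ones vector is feasible for LP (1), and hence for every $\mathrm{LP}(F)$. While $F$ violates a requirement, the residual requirement is positive somewhere, so $H\neq\emptyset$ by Theorem 3.1. Thus there are at most $|E|$ rounds.

In each round, the restriction of $x$ to $E-(F\cup H)$ is feasible for $\mathrm{LP}(F\cup H)$. Therefore

$$
c(H)\le 2\sum_{e\in H}c_ex_e\le 2\bigl(z(F)-z(F\cup H)\bigr).
$$

Summing over the rounds and using $z\ge0$, we see that the output costs at most $2z(\emptyset)$.

To separate over $\mathrm{LP}(F)$, extend the given vector by ones on $F$ and call the oracle. Applied to the zero vector, this also tests the stopping condition. Cut constraints with a negative right-hand side are redundant, and the others have right-hand side at most $|E|$. Hence the result quoted above carries out Step 1 in polynomial time. ∎

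For the generalized Steiner network problem, Lemma 2.3 applies, and minimum $i$–$j$ cut computations provide the oracle. So this problem has a polynomial-time factor 2 approximation.

As in [5], the same holds if up to $a_e$ copies of each edge $e$ may be bought, where an infinite $a_e$ can be replaced by $\max r_{ij}$. Find an optimum $x^*$ of the relaxation with bounds $0\le x_e\le a_e$, and buy $y=\lfloor x^*\rfloor$. Then apply Theorem 3.2 to the requirement $f(S)-y(\delta(S))$ on the edges where $x^*$ is fractional. Since $x^*-y$ is feasible for that LP, the total cost is at most $c\cdot y+2c\cdot(x^*-y)\le 2c\cdot x^*$.

## 4. Proof of Theorem 3.1

Suppose that $x$ is a basic solution with $x_e<\frac12$ for every edge. Delete the edges with $x_e=0$. Some edge remains, because $f$ is positive somewhere. From now on,

$$0<x_e<\tfrac12\qquad\text{for all } e\in E.$$

Call $S$ *tight* if $x(\delta(S))=f(S)$. The vectors $\chi(S)$ of the tight sets span $\mathbb R^E$. Otherwise some $d\ne0$ would be orthogonal to all of them, and $x\pm\varepsilon d$ would be feasible for small $\varepsilon>0$.

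**Lemma 4.1.** *If $A$ and $B$ are tight, then for one of the pairs in (2), both $C$ and $D$ are tight and $\chi(A)+\chi(B)=\chi(C)+\chi(D)$.*

**Proof.** Choose the pair given by weak supermodularity. By feasibility and Lemma 2.1,

$$
f(A)+f(B)\le f(C)+f(D)\le x\cdot\bigl(\chi(C)+\chi(D)\bigr)\le x\cdot\bigl(\chi(A)+\chi(B)\bigr)=f(A)+f(B).
$$

So equality holds throughout, and $C$ and $D$ are tight. Since $x$ is strictly positive, Lemma 2.1 holds with equality in every coordinate. ∎

Call a set $U\subseteq V$ *integral* if $x(\delta(U))$ is an integer. Every tight set is integral. Let $W(U)$ be the space spanned by the vectors $\chi(S)$ of all tight sets $S\subseteq U$, together with $\chi(U)$ if $U$ is integral.

A *piece* of $U$ is a set that is inclusion-maximal among the tight sets $M\subsetneq U$ with $\delta(M)\neq\emptyset$.

**Lemma 4.2.** *If $M$ is a piece of $U$, then $W(U)$ is contained in the span of $W(M)$, $W(U-M)$ and, if $U$ is integral, $\chi(U)$.*

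**Proof.** Let $T\subseteq U$ be tight. Lemma 4.1, applied to $T$ and $M$, gives $\chi(T)=\chi(C)+\chi(D)-\chi(M)$, where $C$ and $D$ are tight sets among

$$T\cap M,\qquad M-T,\qquad T-M,\qquad T\cup M.$$

The set $M$ and the first three of these sets each lie inside $M$ or inside $U-M$. If $T\cup M$ is tight, then by the maximality of $M$ it equals $M$, or has an empty cut, or equals $U$, in which case $U$ is integral. So all three vectors $\chi(C),\chi(D),\chi(M)$ lie in the stated span. ∎

We compare the dimension of $W(U)$ with

$$\varphi(U)=|E[U]|+x(\delta(U)).$$

If $U$ is the disjoint union of $M$ and $N$, and $E(M,N)$ is the set of edges joining $M$ to $N$, then

$$
\varphi(U)=\varphi(M)+\varphi(N)+\sum_{e\in E(M,N)}(1-2x_e). \tag{3}
$$

Indeed, an edge of $E(M,N)$ contributes $1$ to $\varphi(U)$ and $2x_e$ to $\varphi(M)+\varphi(N)$, while every other edge contributes equally to both. Each term of the sum in (3) is positive.

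**Lemma 4.3.** *For every $U\subseteq V$, $\dim W(U)\le\varphi(U)$.*

**Proof.** We use induction on $|U|$. If $U$ has no piece, then $W(U)=\{0\}$ unless $x(\delta(U))$ is a positive integer, and in that case $\dim W(U)=1\le\varphi(U)$.

Otherwise, let $M$ be a piece, and put $N=U-M$ and $W'=W(M)+W(N)$. Both $M$ and $N$ are proper subsets of $U$. By induction and (3),

$$
\dim W'\le\varphi(M)+\varphi(N)\le\varphi(U). \tag{4}
$$

We now apply Lemma 4.2.

*$U$ is not integral.* Then $W(U)\subseteq W'$, and (4) suffices.

*$U$ is integral and no edge joins $M$ to $N$.* Then $\chi(U)=\chi(M)+\chi(N)$. Since $U$ and $M$ are integral, so is $N$. Hence $\chi(U)\in W'$, and again $W(U)\subseteq W'$.

*$U$ is integral and some edge joins $M$ to $N$.* Then the second inequality in (4) is strict. As $\varphi(U)$ is an integer, $\dim W(U)\le\dim W'+1\le\varphi(U)$. ∎

**Proof of Theorem 3.1.** Since $W(V)=\mathbb R^E\neq\{0\}$, some tight set has a nonempty cut, so $V$ has a piece $M$. Because $\chi(V)=0$, Lemmas 4.2 and 4.3 give

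$$
|E|=\dim W(V)\le\varphi(M)+\varphi(V-M)<\varphi(V)=|E|.
$$

The strict inequality follows from (3), as $\delta(M)\ne\emptyset$. This is a contradiction. ∎

## 5. An example

The three lemmas of Section 4 hold for every feasible $x$ with $0<x_e<\frac12$ on all edges, whether basic or not. Take the complete graph on $\{a,b,c,d\}$, with all $r_{ij}=1$ and all $x_e=\frac13$. The tight sets with a nonempty cut are the singletons and the triples.

The set $U=\{a,b,c\}$ splits into the piece $M=\{a\}$ and the non-integral set $N=\{b,c\}$. Here

$$\dim W(M)=1=\varphi(M),\qquad \dim W(N)=2<\tfrac73=\varphi(N).$$

The vector $\chi(U)$ adds one dimension, so $\dim W(U)=4=\varphi(U)$ and Lemma 4.3 holds with equality. Splitting $V$ into $U$ and $\{d\}$ bounds the rank of all tight cuts by $4+1<6$. This confirms that $x$ is not basic.

## 6. Discussion

The proofs in [5, 8, 2] have three parts: the uncrossing of two sets, the existence of a laminar basis, and a count over its forest. Only the first part is kept here.

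The laminar basis is obtained in [5] by minimizing the number of crossings with a maximal laminar family. One must then check that uncrossing with one member creates no new crossing with the others. In Lemma 4.2 there is a single set $M$, so there is nothing of this kind to check.

The count becomes shorter because the induction ranges over all vertex sets, tight or not. Each step therefore has just two parts, and identity (3) takes the place of the token rules and of the classification of edges by their position relative to a set and its children. The price is one clause in the definition of $W(U)$: it contains $\chi(U)$ whenever $U$ is integral, which settles the case in which no edge joins the two parts.
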